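# Exact limits of distributed quantized mirror descent on a box under deterministic rounding with linearly growing resolution

Claude

*Autonomous unpublished manuscript*

**Abstract** Distributed quantized mirror descent (DQMD) with step size $1/(\delta t)$ and deterministic rounding at resolution $\alpha t$ is known to approach a neighborhood of the optimum. This paper asks what it converges to. The setting is a box in $\mathbb R^n$ whose faces lie on the first quantization grid, with smooth strongly convex objectives and a smooth separable mirror map. In Euclidean geometry, DQMD is shown to minimize a different convex function, whose regularizer is piecewise linear, up to $O(\ln T/T)$ plus a term proportional to the heterogeneity of the gradients. With identical objectives, rounding toward zero and the coarsest grid, ridge regression turns into the lasso. For arbitrarily heterogeneous objectives on a periodic network, every limit solves a fixed-point relation given by rational rotation numbers. Under strict diagonal dominance, the solution is unique and is approached at rate $O(1/T)$. In the Euclidean case with generic data, it then depends locally on at most $n$ nodes. If the dominance condition is relaxed by any factor greater than one, DQMD can fail to converge even with two nodes.

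**Keywords** distributed convex optimization, mirror descent, quantized communication, implicit regularization, rotation number

## 1 Introduction

In distributed convex optimization, the nodes of a network minimize a sum of private functions by alternating local descent with averaging [1, 2]. On digital links, the exchanged states have to be rounded. Direct rounding leads to error bounds with a residual term [3, 4]. Exact convergence can be recovered by redesigning the method, for example with adaptive codebooks [5] or damped averaging [6].

Xiong, Zhang, Yuan and Xu [7] kept the direct scheme and let the resolution $\Delta^t$ grow. Their bound for the resulting DQMD algorithm tends to zero when $\Delta^t/t\to\infty$. In the borderline case $\Delta^t=\alpha t$, which they also simulate, their Corollary 1 bounds the squared error by $O(\ln T/T)+O(1/\alpha)$. The grids still become arbitrarily fine, so this bound leaves two questions open: (i) Does the algorithm converge? (ii) If so, which problem does it solve? To our knowledge, only such neighborhood bounds were available in this regime.

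Several earlier ideas are related to the answers.

- Deterministically quantized averaging, with no objective, can end in small cycles [8].
- Deliberate shrinkage of the iterates implements $\ell_1$ regularization [9], and convex piecewise linear regularizers have been designed to produce quantized solutions [10]. Here such a regularizer is created by the communication step itself.
- Conditional gradient methods have been linked to subgradient methods [11] and to quantized training [12]. The last part of the proof of Theorem 1 is the standard conditional gradient estimate.
- Our rotation number is an integer version of Poincaré's rotation number and of the cycle time of a monotone map that commutes with translations [13].
- Our counterexample is inspired by the cycles of fictitious play [14] and of negative feedback rings [15]. Its proof counts sign changes, as in [16].

The contributions, all under Assumptions 1 and 2 below, are the following.

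(1) For the Euclidean mirror map on any admissible time-varying network, we identify the convex function that DQMD minimizes, up to a heterogeneity term whose linear order is sharp (Theorem 1).

(2) For separable mirror maps on periodic networks, we derive an exact relation satisfied by every limit. Under diagonal dominance, we prove convergence to its unique solution at rate $O(1/T)$, with no residual term (Theorem 2). In the Euclidean case, generically at most $n$ nodes influence this limit locally, however large the network is (Corollary 2).

(3) We show that the constant in the dominance condition cannot be increased (Theorem 3).

Section 2 fixes the setting and Section 3 contains the convergence analysis. Section 4 constructs the nonconvergent instance. Section 5 solves a ridge regression example in closed form, and Section 6 concludes.

**Notation.** The $l$-th entry of $u\in\mathbb R^n$ is $[u]_l$. For $x\in\mathbb R^N$, the entries are $x_i$, and $\operatorname{osc}x=\max x-\min x$. The all-ones vector is $\mathbf 1$, and $\mathbb I\{\cdot\}$ is an indicator. The smallest axis-parallel box containing $v_1,\dots,v_N$ is $\operatorname{box}\{v_i\}$. Scalar functions and inequalities act on vectors entrywise.

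## 2 Problem and algorithm

### 2.1 Problem formulation

A network of $N$ nodes is to solve

$$\min\ \sum_{i=1}^N f_i(u)\quad\text{s.t. } u\in U=[-R,R]^n,$$

where $f_i$ is private to node $i$. The minimizer is $u^*$. At time $t\ge0$, node $i$ gives weight $[W(t)]_{ij}$ to the message of node $j$.

### 2.2 Assumptions and lemmas

**Assumption 1.** Each $W(t)$ is doubly stochastic with positive diagonal, and its positive entries are at least $\epsilon_0>0$. For some $H$, the union of the graphs of $W(pH),\dots,W(pH+H-1)$ is strongly connected for every $p\ge0$.

The network is *periodic* if $W(t+P)=W(t)$ for some $P\ge1$ and all $t$. Put $W(t,s)=W(t)\cdots W(s)$.

**Lemma 1** ([3, Corollary 1]). Under Assumption 1, there are $\theta_1>0$ and $\theta_2\in(0,1)$ such that $|[W(t,s)]_{ij}-1/N|\le\theta_1\theta_2^{t-s+1}$ for all $i,j$ and $t\ge s$.

**Assumption 2.** The constants $\alpha,\delta>0$, the mirror map $\varphi$ and the objectives satisfy the following.

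(i) $A=\alpha R$ is a positive integer.

(ii) $\varphi(u)=\sum_l\varphi_l([u]_l)$, with $\varphi_l\in C^3(\mathbb R)$ and $\inf\varphi_l''>0$.

(iii) Each $f_i$ is $C^2$ near $U$, and the *loss* $h_i=f_i-\delta\varphi$ is convex on $U$.

Both assumptions are in force throughout. The *Euclidean case* means $\varphi(u)=\frac12\|u\|_2^2$.

### 2.3 Quantizers

We use the two deterministic quantizers of [7] at resolution $\alpha t$:

$$Q^t(v)=\frac{q(\alpha t\,v)}{\alpha t}.$$

For *rounding down*, $q(y)=\lfloor y\rfloor$, and we set $\chi=0$. For *rounding toward zero*, $q(y)=\operatorname{sign}(y)\lfloor|y|\rfloor$, and we set $\chi=1$.

### 2.4 Distributed quantized mirror descent algorithm

Let $B_\varphi(u,w)=\varphi(u)-\varphi(w)-\langle\nabla\varphi(w),u-w\rangle$. From initial states $u_i^1\in U$, the algorithm of [7], with the step size used there, computes for $t\ge1$

$$\nabla\varphi(w_i^t)=\nabla\varphi(u_i^t)-\frac{\nabla f_i(u_i^t)}{\delta t},\qquad v_i^t=\arg\min_{u\in U}B_\varphi(u,w_i^t),$$

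$$p_i^t=Q^t(v_i^t),\qquad u_i^{t+1}=\sum_j[W(t)]_{ij}\,p_j^t .$$

Its output is $\hat u_i^T=\frac1T\sum_{t=1}^Tu_i^t$.

**Remark 1.** In [7], a node sends $v_i^t$ unrounded if $Q^t(v_i^t)\notin U$. By Assumption 2(i), this never happens here.

## 3 Convergence analysis

The starting point is that the growth of the resolution cancels the decay of the step size. Define

$$k_i^t=\alpha t\,p_i^t\in\mathbb Z^n,\quad k_i^0=0,\qquad a_i(u)=\alpha\Big(u-\frac1\delta\nabla^2\varphi(u)^{-1}\nabla f_i(u)\Big).$$

In the Euclidean case, $a_i=-(\alpha/\delta)\nabla h_i$. Let $\pi_t$ denote clipping to $[-At,At]$. Whenever a coordinate $l$ is fixed, write

$$x^t=([k_1^t]_l,\dots,[k_N^t]_l)\in\mathbb Z^N.$$

Lemma 2 gives the dynamics of these integers. Lemma 3 traces any message back along a single trajectory.

**Lemma 2.** There is a constant $C_0$, equal to zero in the Euclidean case, such that for $t\ge1$,

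$$k_i^t=\pi_t\Big(q\Big(\sum_j[W(t-1)]_{ij}k_j^{t-1}+a_i^t\Big)\Big),\qquad \|a_i^t-a_i(u_i^t)\|_\infty\le\frac{C_0}{t}.\tag{1}$$

With $\Omega=C_0+\max_{i,\,u\in U}\|a_i(u)\|_\infty$, every coordinate satisfies

$$\|x^t-W(t-1)x^{t-1}\|_\infty\le\Omega+1,\qquad \operatorname{osc}x^t\le S:=2(\Omega+1)\Big(1+\frac{N\theta_1\theta_2}{1-\theta_2}\Big).\tag{2}$$

*Proof.* Taylor expansion of the $C^2$ map $(\nabla\varphi)^{-1}$ gives, uniformly on $U$,

$$\alpha t\,w_i^t=\alpha(t-1)u_i^t+a_i(u_i^t)+O(1/t).$$

The remainder vanishes in the Euclidean case. The first term equals $\sum_j[W(t-1)]_{ij}k_j^{t-1}$. Since $\varphi$ is separable, the Bregman projection onto $U$ is clipping. Finally, $q$ commutes with $\pi_t$, because $q$ is nondecreasing and fixes the integers. This proves (1).

The map $\pi_t$ is nonexpansive and fixes $W(t-1)x^{t-1}$. Hence $r^t=x^t-W(t-1)x^{t-1}$ satisfies $\|r^t\|_\infty\le\Omega+1$. Applying Lemma 1 to $x^t=r^t+\sum_{s=1}^{t-1}W(t-1,s)r^s$ bounds the oscillation. ∎

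**Remark 2.** By (2), both $p_i^t-u_j^t$ and $u_j^{t+1}-u_j^t$ are $O(1/t)$. Hardy's Tauberian theorem [17] states that a real sequence with increments $O(1/t)$ converges if its arithmetic means do. Thus either all the sequences $p_i^t,u_i^t,\hat u_i^t$ converge to one common point, or none of them converges. In the first case we say that DQMD converges.

**Lemma 3.** Fix a node $j$ and a time $T\ge1$.

(a) There are integer vectors $y^t\in\operatorname{box}\{k_i^t\}$ and real vectors $\zeta^t\in\operatorname{box}\{a_i^t\}$ such that $y^0=0$, $y^T=k_j^T$ and

$$y^t=\pi_t(q(y^{t-1}+\zeta^t)),\qquad 1\le t\le T.$$

(b) Put $\tau^t=\pi_1(q(\zeta^t))$. Each entry of $y^t$ lies between the corresponding entries of $y^{t-1}+\tau^t$ and $t\tau^t$.

*Proof.* (a) We construct the vectors backward in time, one coordinate at a time. Let $m_-$ and $m_+$ be the least and greatest entries of $x^{t-1}$. Let $a_-$ and $a_+$ be the least and greatest of the $[a_i^t]_l$. By (1), $[y^t]_l$ lies between the values of $\pi_t\circ q$ at $m_-+a_-$ and $m_++a_+$.

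Move $(y,\zeta)$ from $(m_-,a_-)$ to $(m_+,a_-)$ in unit steps, and then continuously to $(m_+,a_+)$. Along this path, $\pi_t(q(y+\zeta))$ increases by at most one at a time. It therefore takes the value $[y^t]_l$, which defines $[y^{t-1}]_l$ and $[\zeta^t]_l$. Since all $k_i^0$ vanish, $y^0=0$.

(b) Write $y,y',\zeta,\tau$ for one coordinate of $y^{t-1},y^t,\zeta^t,\tau^t$. Note that $|y|\le A(t-1)$.

Suppose first that $q(y+\zeta)=y+q(\zeta)$. If $|q(\zeta)|\le A$, then $y'=y+\tau$. If $q(\zeta)>A$, then $\tau=A$ and $y+A\le y'\le At$. The case $q(\zeta)<-A$ is symmetric.

Otherwise $q$ rounds toward zero, $\zeta\notin\mathbb Z$, and $\zeta$ and $y+\zeta$ have opposite signs. By symmetry, let $\zeta<0<y+\zeta$. Then $y'=y+q(\zeta)-1\in[0,y]$ and $q(\zeta)\le\tau\le0$. Hence $t\tau\le y'\le y+\tau$. ∎

We can now describe the problem that the algorithm solves. Let $\psi$ be the convex function that is affine between consecutive points of $\alpha^{-1}\mathbb Z$ and takes at those points the values

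$$\psi(s)=\frac{s^2}2+\frac{s}{2\alpha}\quad(\chi=0),\qquad \psi(s)=\frac{s^2}2+\frac{|s|}{2\alpha}\quad(\chi=1).$$

With $h=\frac1N\sum_ih_i$, put

$$F(u)=h(u)+\delta\sum_l\psi([u]_l),\qquad \eta=\max_{i,\,u\in U}\|\nabla h_i(u)-\nabla h(u)\|_\infty .$$

In the Euclidean case, the intended objective is $h(u)+\frac\delta2\|u\|_2^2$, so $F$ differs from it only in the regularizer.

**Theorem 1.** Consider the Euclidean case. Let $G=\max_{i,\,u\in U}\|\nabla h_i(u)\|_\infty$, and let every $\nabla h_i$ be $L$-Lipschitz on $U$ in $\|\cdot\|_\infty$. Then for every node $j$ and $T\ge1$,

$$F(p_j^T)-\min_UF\le n(V+2R)\,\eta+nL\Big(K(V+2R)+\frac{V^2}2\Big)\frac{1+\ln T}{T},\tag{3}$$

where $V=R+1/\alpha+G/\delta$ and $K=R+2S/\alpha$. The same bound holds for $u_j^{T+1}$.

*Proof.* Take the trajectory of Lemma 3, and set

$$z^0=0,\qquad z^t=\frac{y^t}{\alpha t}\in U,\qquad g^t=-\frac\delta\alpha\zeta^t.$$

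Here $\Omega=\alpha G/\delta$, and $z^t-z^{t-1}=(y^t-y^{t-1})/(\alpha t)-z^{t-1}/t$. Thus $\|z^t-z^{t-1}\|_\infty\le V/t$.

We also have $\|z^{t-1}-u_i^t\|_\infty\le K/t$, by (2) for $t\ge2$ and directly for $t=1$. Since $g^t\in\operatorname{box}\{\nabla h_i(u_i^t)\}$, it follows that

$$\|g^t-\nabla h(z^{t-1})\|_\infty\le\eta_t:=\eta+LK/t.\tag{4}$$

On $(m/\alpha,(m+1)/\alpha)$ with $m\in\mathbb Z$, the slope of $\psi$ is $(m+1)/\alpha$, except that it is $m/\alpha$ when $\chi=1$ and $m<0$. Therefore $q(\zeta)/\alpha$ minimizes $\psi(s)-\zeta s/\alpha$ over $\mathbb R$. Consequently $\tau^t/\alpha$ minimizes over $U$ the separable convex function

$$\Phi_t(u)=\langle g^t,u\rangle+\delta\sum_l\psi([u]_l).$$

By Lemma 3(b), each entry of $z^t$ lies between those of $(1-\frac1t)z^{t-1}+\frac1t\tau^t/\alpha$ and this minimizer. So for a minimizer $u^\circ$ of $F$ on $U$,

$$\Phi_t(z^t)\le\Big(1-\frac1t\Big)\Phi_t(z^{t-1})+\frac1t\Phi_t(u^\circ).\tag{5}$$

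Smoothness and convexity of $h$, together with (4), give

$$h(z^t)\le h(z^{t-1})+\langle g^t,z^t-z^{t-1}\rangle+\frac{nV\eta_t}t+\frac{nLV^2}{2t^2},$$

$$\langle g^t,u^\circ-z^{t-1}\rangle\le h(u^\circ)-h(z^{t-1})+2nR\eta_t .$$

Combining these inequalities with (5) and multiplying by $t$ yields

$$t\big(F(z^t)-F(u^\circ)\big)\le(t-1)\big(F(z^{t-1})-F(u^\circ)\big)+n(V+2R)\eta_t+\frac{nLV^2}{2t}.$$

Summing over $t\le T$ proves (3), because $z^T=p_j^T$. The claim for $u_j^{T+1}$ follows from the convexity of $F$. ∎

**Corollary 1.** In the Euclidean case, let all nodes have the objective $h(u)+\frac\delta2\|u\|_2^2$. With rounding toward zero and $\alpha=1/R$, the states $u_j^T$ solve

$$\min_{u\in U}\ h(u)+\delta R\|u\|_1$$

to accuracy $O(\ln T/T)$ in objective value. For a least-squares loss, DQMD applied to ridge regression thus solves the box-constrained lasso.

*Proof.* Here $\eta=0$ and $\psi(s)=R|s|$ on $[-R,R]$. ∎

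**Remark 3.** The kinks of $F$ lie on the grid $\alpha^{-1}\mathbb Z$, which the quantizer uses only at $t=1$. Neither $F$ nor the coefficient of $\eta$ in (3) depends on the network. Section 5 shows that the linear order in $\eta$ cannot be improved.

To remove the residual term for heterogeneous objectives, we need an invariant of the network. For the rest of this section, the network is periodic. For $\omega\in\mathbb R^N$, define

$$X^0(\omega)=0,\qquad X^t(\omega)=\lfloor W(t-1)X^{t-1}(\omega)+\omega\rfloor.\tag{6}$$

Each step is monotone in the state and in $\omega$, and commutes with adding integer multiples of $\mathbf 1$. Let $\Theta$ be the countable set of all numbers $m-[W(t)x]_i$ with $m\in\mathbb Z$ and $x\in\mathbb Z^N$.

**Lemma 4.** (a) There is a rational number $\rho(\omega)$, the *rotation number*, such that $\sup_t\|X^t(\omega)-t\rho(\omega)\mathbf 1\|_\infty<\infty$. It is nondecreasing in $\omega$.

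(b) For each $M>0$ there is a finite set $\Theta_M\subset\Theta$ such that, for $\omega\in[-M,M]^N$, the whole sequence (6) depends only on which of the inequalities $\omega_i\ge\vartheta$, with $\vartheta\in\Theta_M$, hold.

*Proof.* As in Lemma 2, $\operatorname{osc}X^t(\omega)\le S_M$ on $[-M,M]^N$ for some constant $S_M$. The integer vectors with oscillation at most $S_M$ form finitely many classes modulo $\mathbb Z\mathbf 1$.

(a) There are therefore $t_1<t_2$, congruent modulo $P$, with $X^{t_2}=X^{t_1}+m\mathbf 1$ for an integer $m$. Then $X^{t+t_2-t_1}=X^t+m\mathbf 1$ for all $t\ge t_1$, so $\rho=m/(t_2-t_1)$. Monotonicity is inherited from (6).

(b) Let $\Theta_M$ consist of the numbers $m-[W(t)x]_i$ in $[-M,M]$ for which $\operatorname{osc}x\le S_M$. This set is finite. Since $\lfloor y+\omega_i\rfloor\ge m$ exactly when $\omega_i\ge m-y$, the claim follows by induction on $t$. ∎

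By part (b), for all small $\varepsilon>0$ we have $X^t(\omega+\varepsilon\mathbf 1)=X^t(\omega)$, and $X^t(\omega-\varepsilon\mathbf 1)$ does not depend on $\varepsilon$. Put $\rho^-(\omega)=\rho(\omega-\varepsilon\mathbf 1)$. Monotonicity gives

$$\rho^-(\omega)\le\rho^-(\omega')\le\rho(\omega')\le\rho(\omega)\quad\text{for all }\omega'\text{ near }\omega.\tag{7}$$

**Lemma 5.** For each $\omega\in\mathbb R^N$ there is a constant $C(\omega)$ such that the following hold for every coordinate $l$ and all $0\le s\le s'$.

(a) If $[a_i^t]_l<\omega_i$ and $x_i^t>-At$ for all $i$ and $s<t\le s'$, then

$$\max x^{s'}\le\max x^s+(s'-s)(\rho^-(\omega)+c)+C(\omega)$$

with $c=\chi$. If all these $x_i^t$ are positive, one may take $c=0$.

(b) If $[a_i^t]_l>\omega_i$ and $x_i^t<At$ for all $i$ and $s<t\le s'$, then

$$\min x^{s'}\ge\min x^s+(s'-s)(\rho(\omega)+c)-C(\omega)$$

with $c=0$. If all these $x_i^t$ are negative, one may take $c=\chi$.

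*Proof.* Let $y$ be the $l$-th entry of the argument of $q$ in (1).

(a) The lower clip is inactive, so $x_i^t\le q(y)\le\lfloor y\rfloor+\chi$. If $x_i^t>0$, then $y>0$ and $q(y)=\lfloor y\rfloor$. Hence, for a small $\varepsilon>0$ and $s<t\le s'$,

$$x^t\le\lfloor W(t-1)x^{t-1}+\omega-\varepsilon\mathbf 1\rfloor+c\mathbf 1.$$

With $X^t=X^t(\omega-\varepsilon\mathbf 1)$, induction gives $x^t\le X^t+\big(\max(x^s-X^s)+c(t-s)\big)\mathbf 1$. Now apply Lemma 4(a) to this sequence, which does not depend on $\varepsilon$.

(b) The upper clip is inactive, so $x_i^t\ge q(y)\ge\lfloor y\rfloor$. If $\chi=1$ and $x_i^t<0$, then $q(y)\ge y$, so $x_i^t$ is an integer strictly greater than $[W(t-1)x^{t-1}]_i+\omega_i$. In both cases,

$$x^t\ge\lfloor W(t-1)x^{t-1}+\omega\rfloor+c\mathbf 1.$$

Comparison with $X^t(\omega)$ finishes the proof. ∎

For $u\in U$, let $\omega^l(u)=([a_1(u)]_l,\dots,[a_N(u)]_l)$, and put

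$$\lambda_l^-(u)=\rho^-(\omega^l(u))+\chi\,\mathbb I\{[u]_l<0\},\qquad \lambda_l^+(u)=\rho(\omega^l(u))+\chi\,\mathbb I\{[u]_l\le0\}.$$

**Definition 1.** A point $u\in U$ is a *rotation point* if $\pi_1(\lambda_l^-(u))\le\alpha[u]_l\le\pi_1(\lambda_l^+(u))$ for every $l$. Equivalently,

$$\alpha[u]_l\ge\lambda_l^-(u)\ \text{ if }[u]_l<R,\qquad \alpha[u]_l\le\lambda_l^+(u)\ \text{ if }[u]_l>-R.\tag{8}$$

Let $J_i(u)$ be minus the Jacobian of $a_i$. In the Euclidean case, $J_i=(\alpha/\delta)\nabla^2h_i$.

**Theorem 2.** Let the network be periodic.

(a) A rotation point exists. If DQMD converges, its limit is a rotation point.

(b) Suppose that for all $i$, $l$ and $u\in U$,

$$\sum_{m\ne l}|[J_i(u)]_{lm}|<[J_i(u)]_{ll}.\tag{9}$$

Then the rotation point $u^\circ$ is unique, and there is a constant $C$ such that for all initial states, all nodes $j$ and all $T\ge1$,

$$\|p_j^T-u^\circ\|_\infty\le C/T,\qquad \|u_j^{T+1}-u^\circ\|_\infty\le C/T .$$

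*Proof.* (a) By (7), $\lambda_l^-$ is lower semicontinuous and $\lambda_l^+$ is upper semicontinuous. Hence the map

$$u\mapsto\alpha^{-1}\prod_l\big[\pi_1(\lambda_l^-(u)),\,\pi_1(\lambda_l^+(u))\big]$$

has a closed graph and nonempty convex values in $U$. Kakutani's theorem gives a fixed point.

Now let DQMD converge to $u$. Then $x^t/t\to\alpha[u]_l\mathbf 1$ and $a_i^t\to a_i(u)$. Fix a small $\varepsilon>0$ and then a large $s$. If $[u]_l<R$, apply Lemma 5(b) with $\omega=\omega^l(u)-\varepsilon\mathbf 1$ and $c=\chi\mathbb I\{[u]_l<0\}$. If $[u]_l>-R$, apply Lemma 5(a) with $\omega=\omega^l(u)+\varepsilon\mathbf 1$ and $c=\chi\mathbb I\{[u]_l\le0\}$. Dividing by $s'$ and letting $s'\to\infty$ gives (8).

(b) By compactness, there are $\mu>0$ and $\kappa\in[0,1)$ such that $[J_i]_{ll}\ge\mu$ and $\sum_{m\neq l}|[J_i]_{lm}|\le\kappa[J_i]_{ll}$ on $U$. Integration along a segment shows that, for $u,v\in U$,

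$$[a_i(u)-a_i(v)]_l\le-\mu\big([u-v]_l-\kappa\|u-v\|_\infty\big)\quad\text{if }[u-v]_l\ge\kappa\|u-v\|_\infty.\tag{10}$$

Let $u^\circ$ be any rotation point, and put

$$\beta=\frac{\alpha C_0}\mu,\qquad E=\max_{i,\ 0\le t\le T}\|k_i^t-\alpha tu^\circ\|_\infty .$$

We bound $E$ independently of $T$. Let the maximum be attained at time $s'$ in coordinate $l$, and write $\tilde x^t=x^t-\alpha t[u^\circ]_l\mathbf 1$.

Suppose first that $E=\max\tilde x^{s'}$. Let $s\le s'$ be the last time at which $\min\tilde x^s\le\kappa E+\beta$. It exists because $\tilde x^0=0$. By (2),

$$\max\tilde x^s\le\kappa E+\beta+S.\tag{11}$$

If $s=s'$, this already implies (12) below. Otherwise all entries of $\tilde x^t$ exceed $\kappa E+\beta\ge0$ for $s<t\le s'$. In particular $[u^\circ]_l<R$. At these times $x_i^t>-At$, and also $x_i^t>0$ if $[u^\circ]_l\ge0$.

For $s+1<t\le s'$, the state $u_i^t$ is an average of the vectors $k_j^{t-1}/(\alpha(t-1))$. Hence

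$$[u_i^t-u^\circ]_l>\frac{\kappa E+\beta}{\alpha(t-1)},\qquad\|u_i^t-u^\circ\|_\infty\le\frac E{\alpha(t-1)}.$$

By (10), (1) and the choice of $\beta$, we get $[a_i^t]_l<[a_i(u^\circ)]_l$.

Lemma 5(a) therefore applies between times $s+1$ and $s'$, with $\omega=\omega^l(u^\circ)$ and $\rho^-(\omega)+c=\lambda_l^-(u^\circ)$. By (8), this speed is at most $\alpha[u^\circ]_l$, so $E\le\max\tilde x^{s+1}+C(\omega^l(u^\circ))$. By (2), one step raises $\max\tilde x$ by at most $\Omega+1+A$. Together with (11), this gives

$$(1-\kappa)E\le\beta+S+\Omega+1+A+\max_mC(\omega^m(u^\circ)).\tag{12}$$

If instead $E=-\min\tilde x^{s'}$, let $s\le s'$ be the last time at which $\max\tilde x^s\ge-\kappa E-\beta$. If $s<s'$, then $[u^\circ]_l>-R$. For $s<t\le s'$ we have $x_i^t<At$, and also $x_i^t<0$ if $[u^\circ]_l\le0$. The same steps, with Lemma 5(b) and $\lambda_l^+(u^\circ)\ge\alpha[u^\circ]_l$, give (12) again.

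Dividing by $\alpha T$ proves the bound for $p_j^T$, and averaging proves it for $u_j^{T+1}$. Since the iterates converge to every rotation point, there is only one. ∎

**Remark 4.** Condition (9) places no bound on the differences between the nodes' gradients. In the Euclidean case it holds, for instance, for separable losses with positive second derivatives. The convexity of $B_\varphi$ in its second argument, assumed in [7], is not needed.

An interior optimum $u^*$ moves whenever any one node adds a nonzero linear term to its objective. The limit of DQMD behaves differently.

**Corollary 2.** Consider the Euclidean case on a periodic network, and let (9) hold. Replace each $h_i$ by $h_i+\langle b_i,\cdot\rangle$. For almost every $(b_1,\dots,b_N)$, there is a set $I$ of at most $n$ nodes such that the limit $u^\circ$ is exactly unchanged by all sufficiently small $C^2$ perturbations of the losses of the nodes outside $I$.

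*Proof.* Call a pair $(i,l)$ *critical* if $[a_i(u^\circ)]_l\in\Theta$. If coordinate $l$ has no critical pair, then $\rho^-=\rho$ at $\omega^l(u^\circ)$ by Lemma 4(b). In that case either $[u^\circ]_l=0$ or $\alpha[u^\circ]_l=\pi_1(\lambda_l^+(u^\circ))$, so $\alpha[u^\circ]_l$ is rational.

Thus $u^\circ$ solves a system of $n$ equations, of which the $l$-th has the form

$$\alpha[u]_l=r_l\in\mathbb Q\qquad\text{or}\qquad[a_{i(l)}(u)]_l=\vartheta_l\in\Theta .$$

There are countably many such systems. Each has at most one solution in $U$, as one sees by applying (10) at a coordinate where two solutions differ most.

Fix a system, a pair $(j,m)$ that it does not use, and $\vartheta\in\Theta$. The set of $(b_1,\dots,b_N)$ for which the system has a solution in $U$ with $[a_j(u)]_m=\vartheta$ is closed. The system does not involve $[b_j]_m$, so this set meets each line parallel to the $[b_j]_m$-axis at most once. By Fubini's theorem it is null. Outside the countable union of these null sets, there are at most $n$ critical pairs.

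Let $I$ consist of their nodes. By Lemma 4(b), small perturbations at the other nodes change none of the numbers $\lambda_l^\pm(u^\circ)$. They also preserve (9), and hence the convexity of the losses. So $u^\circ$ remains the unique rotation point. ∎

## 4 Discussion for a special case

We now consider two nodes that average with equal weights. Even on this network, the right side of (9) cannot be multiplied by any factor greater than one.

**Theorem 3.** Let $\kappa>1$ and $\nu>0$. Consider the Euclidean case with $N=2$, $W(t)=\frac12\mathbf 1\mathbf 1^{\mathrm T}$ and $\alpha=\delta=R=1$. For every even $n>2\kappa/(\kappa-1)$, there are convex quadratic losses and a common initial state such that:

(a) the Hessians $J_i=\nabla^2h_i$ satisfy $[J_i]_{ll}>0$ and $\sum_{m\ne l}|[J_i]_{lm}|\le\kappa[J_i]_{ll}$;

(b) each $f_i$ has condition number at most $1+\nu$;

(c) for both quantizers, neither $u_j^T$ nor $\hat u_j^T$ converges.

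*Proof.* Read coordinate indices modulo $n$. Put $\sigma_1=-1$ and $\sigma_l=1$ for $l\ne1$, and define

$$d_l(u)=\kappa\sigma_l(4[u]_{l-1}-3)-(4[u]_l-3).$$

Let $I_1$ be the odd indices and $I_2$ the even ones. For $0<\varepsilon<1/(28\kappa(\kappa+1))$, set

$$h_i(u)=\sum_{l\in I_i}\Big(\frac\varepsilon8d_l(u)^2-[u]_l\Big)-\frac54\sum_{l\notin I_i}[u]_l .$$

The Hessian of $h_i$ consists of the disjoint $2\times2$ blocks

$$4\varepsilon\begin{pmatrix}\kappa^2&-\kappa\sigma_l\\-\kappa\sigma_l&1\end{pmatrix},\qquad l\in I_i.$$

So (a) holds, and (b) holds for small $\varepsilon$. Since $|d_l|\le7(\kappa+1)$ on $U$, we have

$$[a_i(u)]_l=\begin{cases}1+\varepsilon d_l(u)\in(\frac34,\frac54),&l\in I_i,\\[2pt] \frac54-\varepsilon\kappa\sigma_{l+1}d_{l+1}(u)\in(1,\frac32),&l\notin I_i.\end{cases}$$

Start both nodes at $\frac34\mathbf 1$. They then share a state $u^t$ at all times. Put $\bar k_l^t=\frac12[k_1^t+k_2^t]_l=t[u^{t+1}]_l\in\frac12\mathbb Z$. If $0\le\bar k_l^{t-1}\le t-1$, the arguments of $q$ in (1) lie in $(0,t+\frac12)$, so the two quantizers agree and clipping has no effect. Evaluating the two floors gives

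$$\bar k_l^t=\bar k_l^{t-1}+\frac{3+e_l^t}4,\qquad e_l^t=\begin{cases}+1,&\text{if }d_l(u^t)\ge0\text{ and }\bar k_l^{t-1}\in\mathbb Z,\\-1,&\text{otherwise.}\end{cases}\tag{13}$$

In particular $0\le\bar k_l^t\le t$, so (13) holds for all $t$. The numbers $Z_l^t=t\,d_l(u^{t+1})$ satisfy

$$Z_l^0=0,\qquad Z_l^t=Z_l^{t-1}+\kappa\sigma_le_{l-1}^t-e_l^t.$$

Two facts follow from (13).

- **(F1)** If $e_l^tZ_l^t>0$, then $e_l^{t+1}=e_l^t$. For the sign $+1$, this uses that $e_l^t=1$ leaves $\bar k_l^t$ an integer.
- **(F2)** If $Z_l^t$ eventually has a fixed nonzero sign, then $e_l^t$ eventually equals that sign. For the sign $+1$, this uses that a noninteger $\bar k_l^t$ becomes an integer in one step.

Call $l$ a *defect* at time $t$ if $e_l^t\ne\sigma_le_{l-1}^t$. The increment $Z_l^t-Z_l^{t-1}$ is $-(\kappa+1)e_l^t$ at a defect and $(\kappa-1)e_l^t$ elsewhere.

We claim that at each time $t$ there is exactly one defect $l^*$, and that $e_l^tZ_l^{t-1}\ge0$ for all $l\ne l^*$. At $t=1$, all $d_l(u^1)$ vanish and all $e_l^1$ equal $1$, so the claim holds with $l^*=1$.

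Assume it at time $t$. For $l\ne l^*$ we get $e_l^tZ_l^t\ge\kappa-1>0$, so $e_l^{t+1}=e_l^t$ by (F1). If $e_{l^*}$ is also unchanged, the claim persists. If it flips, the defect moves to $l^*+1$, and (F1) forces $e_{l^*}^{t+1}Z_{l^*}^t\ge0$. This proves the claim.

At each step, therefore, $n-1$ of the numbers $|Z_l|$ increase by $\kappa-1$, and the remaining one decreases by at most $\kappa+1$. Hence

$$\sum_l|d_l(u^{t+1})|\ge n(\kappa-1)-2\kappa>0\qquad(t\ge1).\tag{14}$$

Suppose that $u^t$ converges. By (14), some $d_l$ has a nonzero limit, so $e_l^t$ is eventually constant by (F2). The defect moves only forward around the ring, flipping the sign at each index it leaves. It must therefore stop at some $l^*$, after which $e_{l^*}^t$ is a constant $e$. But then $Z_{l^*}^t$ changes by $-(\kappa+1)e$ at every step and eventually has sign $-e$. This contradicts (F2).

So $u^t$ does not converge, and by Remark 2 neither do its averages. ∎

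## 5 A ridge regression example

The following example can be solved exactly. Take the Euclidean case with $n=\alpha=\delta=R=1$, $N\ge2$ and $W(t)=\frac1N\mathbf 1\mathbf 1^{\mathrm T}$. Let

$$f_i(u)=\tfrac12(cu-y_i)^2+\tfrac12u^2,\qquad 0<c^2<\frac1{2N}.$$

Assume that $s_i=(cy_i-1)/c^2\in(0,1)$. Then $s_i$ solves node $i$'s private lasso problem $\min\frac12(cu-y_i)^2+|u|$. The function $F$ is minimized by the mean $\bar s$ of the $s_i$, whereas $u^*=(1+c^2\bar s)/(1+c^2)$.

Here $a_i(u)=1+c^2(s_i-u)$ differs from $1$ by less than $1/N$ on $U$. For $\|\omega-\mathbf 1\|_\infty<1/N$,

$$\rho(\omega)=\begin{cases}1,&\text{if all }\omega_i\ge1,\\0,&\text{if all }\omega_i<1,\\ \frac12,&\text{otherwise.}\end{cases}$$

The first two cases are immediate from (6). In the third, the mean of $X^1$ lies in $[1/N,1-1/N]$, so $X^2=\mathbf 1$.

Consequently $\lambda^-\le\frac12\le\lambda^+$ on $[\min_is_i,\max_is_i]$, with $\lambda^+=1$ at the left endpoint and $\lambda^-=0$ at the right endpoint. By Theorem 2(b), for both quantizers DQMD converges at rate $O(1/T)$ to the point of $[\min_is_i,\max_is_i]$ nearest to $\frac12$.

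For instance, let $N=30$, $c=0.1$, $y_1=10.04$ and $y_i=10.01$ for $i\ge2$. Then $s_1=0.4$ and all other $s_i$ equal $0.1$.

| Point | Value |
|---|---|
| Ridge optimum $u^*$ | $0.9911\ldots$ |
| Pooled lasso solution $\bar s$ | $0.11$ |
| Limit $u^\circ$ of DQMD | $0.4$ |

All thirty nodes converge to the private lasso solution of node 1.

If the $s_i$ are kept fixed and $c\to0$, then $\eta=0.29c^2$ and $F(u^\circ)-\min_UF=0.145\,\eta$, while $V$ stays bounded. The first term of (3) is therefore of the correct order in $\eta$.

## 6 Conclusion

With deterministic rounding and linearly growing resolution, the residual error of DQMD on a grid-aligned box reflects a change of problem. For identical objectives in Euclidean geometry, the quadratic regularizer becomes piecewise linear. For heterogeneous objectives on a periodic network, the optimality condition is replaced by a relation involving rotation numbers. Strict diagonal dominance guarantees convergence to its solution, and no larger dominance constant does so in all dimensions.

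We have not treated equality in (9), exact limits for heterogeneous data on aperiodic networks, or curved constraint sets, where rounding can leave the feasible set.
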